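# A SHORT PROOF OF SECOND ORDER NECESSARY CONDITIONS FOR STATE CONSTRAINED EVOLUTION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of a theorem of Frankowska, Marchini and Mazzola on Mayer problems for semilinear evolution equations in separable Banach spaces, with smooth data and finitely many functional state and end point inequality constraints. Given a strong local minimizer and a critical direction subject to suitable first and second order tangency conditions, the theorem provides multipliers, possibly abnormal, for which both the minimum principle and a second order inequality hold. The proof uses the convexity of the closed set of Picard iterates of a curve and one separation in a space of real valued continuous functions. It needs neither differential inclusions nor the original assumption that the gradients of the state constraints do not vanish.

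**Keywords.** semilinear evolution equation, state constraint, minimum principle, second order necessary conditions, Picard iterate

2010 *Mathematics Subject Classification.* 49K27, 49K20, 34G20.

## 1. Introduction

Controlled heat and wave equations can often be written as semilinear equations in a Banach space, and a bound on the energy then becomes a constraint on the state. For such problems the minimum principle may leave many candidates, and second order conditions help to discard some of them. We refer to [1] for an account of their role in the control of PDEs.

Frankowska, Marchini and Mazzola [7, Theorem 3.1] obtained a second order condition which allows a merely measurable optimal control, a nonconvex control set, and both state and end point constraints. The purpose of this paper is to prove their theorem by a short and self-contained argument.

To describe the problem, let $X$ and $Z$ be separable Banach spaces, $I=[0,1]$, $x_0\in X$, and let $U\subset Z$ be nonempty. Let $\mathbb A$ generate a strongly continuous semigroup $S(t)$ on $X$, and let $f:I\times X\times Z\to X$. We consider mild solutions of

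$$\dot x(t)=\mathbb Ax(t)+f(t,x(t),u(t)),\qquad u(t)\in U,\qquad x(0)=x_0, \tag{1.1}$$

subject to

$$x(1)\in Q_i:=\{x\in X: g_i(x)\le0\},\qquad i=1,\dots,k, \tag{1.2}$$

$$x(t)\in K_j:=\{x\in X:\varphi_j(x)\le 0\},\qquad t\in I,\quad j=1,\dots,q. \tag{1.3}$$

The problem is to

$$\text{minimize } g_0(x(1)) \text{ over the solutions of (1.1)–(1.3).} \tag{1.4}$$

The data are twice differentiable and obey the Lipschitz and growth bounds of subsection 2.2.

The proof in [7] has two long parts. In the first, (1.1) is replaced by a convexified differential inclusion, which is linearized twice by means of set-valued derivatives. Trajectories of (1.1) are then recovered through Filippov type estimates, a relaxation theorem and measurable selection theorems. In the second, several convex subsets of $\mathcal C(I,X)$ are separated, and the resulting vector measures have to be identified. This requires the computation of polar cones, with the help of the theorems of Michael, Dugundji and Krein–Šmulian.

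We replace each part by one observation.

- Freeze a curve $\xi$ in the integral form of (1.1) and let the control vary. The resulting Picard iterates form a set with convex closure, and the distance from $\xi$ to this set controls its distance to the trajectories. We may therefore average Taylor expansions of $f$ along an explicit curve. No linearized inclusion has to be solved, and no set of tangents has to be proved convex.
- The second order expansions of the cost and of the active constraints form a single continuous real function on a compact set. Separating these functions from the negative ones gives one positive scalar measure, whose restrictions are the required multipliers. There is nothing left to identify, and degenerate gradients need no separate treatment.

Apart from the basic existence theory for mild solutions, we use only Gronwall's lemma, Taylor's formula, the theorems of Lebesgue and Fubini, the Hahn–Banach theorem and the Riesz representation theorem.

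Let us indicate what comes from earlier work. The plan of separating a convex family of second order variations, enlarged by convexified velocities so as to produce the minimum principle, is that of Frankowska and Osmolovskii [8] and of [7]; see also [5]. The domination argument in Lemma 2.3 and the final duality computation are adapted from [7]. Lemma 2.2 is a form of the Filippov–Ważewski theorem [3, 12], extended to semilinear inclusions in [4]. We prove it by the classical device of rapid switching, familiar in infinite dimensions from [11]. Taking multipliers in the dual of a space of continuous scalar functions is standard in semi-infinite programming, see for instance [10]. Our contribution is to combine these ideas so that the machinery listed above becomes unnecessary.

Two related results have a different scope. Ioffe [9] obtains a condition stronger than that of [8] in finite dimensions, using exact penalization, Ekeland's principle and relaxation. Frankowska and Lü [6] treat end point equality constraints in Hilbert spaces through inverse mapping theorems. We do not consider equality constraints, nor do we revisit the normality criteria and the applications in [7].

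Section 2 fixes the setting and states two lemmas, which are proved in the appendix. Section 3 contains the theorem and its proof.

## 2. Preliminaries

### 2.1. Notation.

- $B$ is the closed unit ball of the space under consideration. The norms of $\mathcal C(I,X)$ and $L^\infty(I,Z)$ are written $\|\cdot\|_\infty$, and $\|\cdot\|_1$ is the $L^1$ norm.
- For a twice differentiable map $\gamma$, we abbreviate $\gamma''(x)(y,y)$ to $\gamma''(x)y^2$.
- The second order tangent set to a subset $E$ of a Banach space is
$$T_E^{\flat(2)}(a,b)=\{c:\operatorname{dist}(a+hb+h^2c,E)=o(h^2)\text{ as }h\to0^+\}.$$
- $\mathcal U$ is the set of controls, that is, of Lebesgue measurable maps $u:I\to U$. We fix a dense sequence $(e_m)$ in $U$.
- $M_S=\sup_{t\in I}\|S(t)\|$, and $\Lambda:L^1(I,X)\to\mathcal C(I,X)$ is the linear operator
$$(\Lambda\zeta)(t)=\int_0^tS(t-s)\zeta(s)\,ds,\qquad \|\Lambda\zeta\|_\infty\le M_S\|\zeta\|_1.$$
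- For $\xi\in\mathcal C(I,X)$ and $u\in\mathcal U$ we put
$$N(\xi,u)=f(\cdot,\xi(\cdot),u(\cdot)),\qquad \Phi(\xi,u)=S(\cdot)x_0+\Lambda N(\xi,u),$$
and call $\Phi(\xi,u)$ a *Picard iterate* of $\xi$.

**Definition 2.1.** A *mild solution* of (1.1) with control $u$ is a function $x\in\mathcal C(I,X)$ with $x=\Phi(x,u)$. The set of all mild solutions is denoted by $\mathcal S$. The pair $(x,u)$ is *admissible* if (1.2) and (1.3) also hold. An admissible pair $(\bar x,\bar u)$ is a *strong local minimizer* if, for some $\varepsilon>0$, we have $g_0(x(1))\ge g_0(\bar x(1))$ for all admissible $(x,u)$ with $\|x-\bar x\|_\infty<\varepsilon$.

### 2.2. Assumptions.

We denote by (H) the following conditions, which are (H)(i)–(vi) of [7]. The inequalities are required for a.e. $t\in I$.

(i) $f$ is measurable in $t$ and twice Fréchet differentiable in $(x,u)$.

(ii) For each $R>0$ there is $\kappa_R\in L^1(I)$ such that
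$$\|f(t,x,u)-f(t,y,u)\|\le\kappa_R(t)\|x-y\|\qquad\forall\, x,y\in RB,\ u\in U.$$

(iii) There is $\phi\in L^1(I)$ such that $\|f(t,x,u)\|\le\phi(t)(1+\|x\|)$ for all $x\in X$, $u\in U$.

(iv) For each $R>0$ there are $L_R,\rho_R>0$ such that
$$\|f(t,x,u)-f(t,x,v)\|\le L_R\|u-v\|\qquad\forall\, x\in RB,\ u,v\in U+\rho_RB.$$

(v) For each $R>0$ there is $\phi_R\in L^1(I)$ such that, after decreasing $\rho_R$ if necessary,
$$\|f_x(t,x,u)-f_x(t,y,v)\|+\|f_u(t,x,u)-f_u(t,y,v)\|\le\phi_R(t)\big(\|x-y\|+\|u-v\|\big)$$
for all $x,y\in RB$ and $u,v\in U+\rho_RB$.

(vi) $g_0,\dots,g_k$ are twice Fréchet differentiable, and $\varphi_1,\dots,\varphi_q$ are of class $C^2$.

Under (i)–(iii), $N(\xi,u)$ is integrable, and successive approximations give a unique mild solution $x^u$ on $I$ for each control $u$; see [2, Section 5.5]. Gronwall's lemma yields

$$\|x^u\|_\infty\le R-1,\qquad\text{where}\quad R:=(1+M_S\|x_0\|)\,e^{M_S\|\phi\|_1}.$$

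This value of $R$ is kept from now on.

### 2.3. First and second order variations of mild solutions.

For $\xi\in\mathcal C(I,X)$, let $\mathcal P(\xi)$ be the closure of $\{\Phi(\xi,u):u\in\mathcal U\}$ in $\mathcal C(I,X)$.

**Lemma 2.2.** *Assume (H) and let $\|\xi\|_\infty\le R$. Then $\mathcal P(\xi)$ is convex and*
$$\operatorname{dist}(\xi,\mathcal S)\le e^{M_S\|\kappa_R\|_1}\operatorname{dist}(\xi,\mathcal P(\xi)).$$

Fix an admissible pair $(\bar x,\bar u)$ and write $[t]$ for $(t,\bar x(t),\bar u(t))$. By (ii) and (iv), $\|f_x[t]\|\le\kappa_R(t)$ and $\|f_u[t]\|\le L_R$. Both operator functions are strongly measurable, being strong limits of difference quotients.

We consider directions $(\bar y,\bar v)\in\mathcal C(I,X)\times L^\infty(I,Z)$ that solve the linearized system in the mild sense,

$$\bar y=\Lambda\pi,\qquad\text{where}\quad\pi(t):=f_x[t]\bar y(t)+f_u[t]\bar v(t), \tag{2.1}$$

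and for which there are $c\in L^1(I)$ and $h_0>0$ with

$$\operatorname{dist}(\bar u(t)+h\bar v(t),U)\le c(t)h^2\qquad\text{for }0<h\le h_0\text{ and a.e. }t\in I. \tag{2.2}$$

Such a direction is called *critical* if

$$\langle\nabla g_0(\bar x(1)),\bar y(1)\rangle=0,\qquad \langle\nabla g_i(\bar x(1)),\bar y(1)\rangle\le0\ \text{ whenever }\bar x(1)\in\partial Q_i, \tag{2.3}$$

and $\langle\nabla\varphi_j(\bar x(t)),\bar y(t)\rangle\le0$ whenever $\bar x(t)\in\partial K_j$. Set

$$\mathcal W=\big\{w:I\to Z\text{ measurable}: f_u[\cdot]w\in L^1(I,X),\ w(t)\in T_U^{\flat(2)}(\bar u(t),\bar v(t))\text{ a.e.}\big\}$$

and, for $w\in\mathcal W$,

$$\beta_w(t)=f_u[t]w(t)+\tfrac12f''[t](\bar y(t),\bar v(t))^2,$$

where $f''$ is the second derivative in $(x,u)$.

**Lemma 2.3.** *Assume (H), (2.1) and (2.2). Let $w\in\mathcal W$, $z\in\mathcal C(I,X)$ and $\xi_h=\bar x+h\bar y+h^2z$. Then $\beta_w\in L^1(I,X)$, and there are controls $u_h$ such that, as $h\to0^+$,*
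$$N(\xi_h,u_h)=f[\cdot]+h\pi+h^2\big(f_x[\cdot]z+\beta_w\big)+o(h^2)\qquad\text{in }L^1(I,X).$$

Both lemmas are proved in the appendix.

Finally, let $\mathcal T(t,s)$, $0\le s\le t\le1$, be the solution operator of $\dot y=\mathbb Ay+f_x[t]y$ from time $s$ to time $t$:

$$\mathcal T(t,s)a=S(t-s)a+\int_s^tS(t-\tau)f_x[\tau]\mathcal T(\tau,s)a\,d\tau,\qquad a\in X.$$

The successive approximations for this equation converge uniformly in $(t,s)$, so $\mathcal T$ is bounded and strongly continuous. For $\zeta\in L^1(I,X)$, take $a=\zeta(s)$, integrate over $s\in[0,t]$ and apply Fubini's theorem. This shows that the continuous function

$$z_\zeta(t):=\int_0^t\mathcal T(t,s)\zeta(s)\,ds\qquad\text{satisfies}\qquad z_\zeta=\Lambda\big(f_x[\cdot]z_\zeta+\zeta\big). \tag{2.4}$$

## 3. Main results

Let $\mathcal H(t,x,u,p)=\langle p,f(t,x,u)\rangle$. Given $(\bar x,\bar u)$ and $(\bar y,\bar v)$ as above, define

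$$I_g=\{i\in\{1,\dots,k\}:\bar x(1)\in\partial Q_i,\ \langle\nabla g_i(\bar x(1)),\bar y(1)\rangle=0\},$$

$$\mathcal M_{j\delta}=\{t\in I:\operatorname{dist}(\bar x(t),\partial K_j)\le\delta\},\qquad\delta\ge0.$$

In particular, $\mathcal M_{j0}$ is the compact set of times at which $\bar x(t)\in\partial K_j$.

**Theorem 3.1.** *Assume (H), and let $(\bar x,\bar u)$ be a strong local minimizer of (1.4). Let $(\bar y,\bar v)$ satisfy (2.1) and (2.2) and be critical. Suppose that $\mathcal W\ne\emptyset$ and that, for some $\delta>0$,*

$$\langle\nabla\varphi_j(\bar x(t)),\bar y(t)\rangle\le0\qquad\forall\,t\in\mathcal M_{j\delta},\quad j=1,\dots,q. \tag{3.1}$$

*Then there are $\lambda_0\in\{0,1\}$, numbers $\lambda_i\ge0$ for $i\in I_g$, and finite positive Borel measures $\psi_j$ on $I$ supported in $\mathcal M_{j0}$, not all zero, with the following properties. The function $p:I\to X^*$ given by*

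$$p(t)=\mathcal T(1,t)^*\sum_{i\in I_g\cup\{0\}}\lambda_i\nabla g_i(\bar x(1))+\sum_{j=1}^q\int_{[t,1]}\mathcal T(s,t)^*\nabla\varphi_j(\bar x(s))\,\psi_j(ds) \tag{3.2}$$

*satisfies the minimum principle*

$$\mathcal H(t,\bar x(t),\bar u(t),p(t))=\min_{u\in U}\mathcal H(t,\bar x(t),u,p(t))\qquad\text{for a.e. }t\in I, \tag{3.3}$$

*and, for every $w\in\mathcal W$,*

$$\begin{aligned}
&\frac12\sum_{i\in I_g\cup\{0\}}\lambda_i\,g_i''(\bar x(1))\bar y(1)^2+\frac12\sum_{j=1}^q\int_I\varphi_j''(\bar x(t))\bar y(t)^2\,\psi_j(dt)\\
&\qquad+\frac12\int_0^1\mathcal H''_{(x,u)}[t](\bar y(t),\bar v(t))^2\,dt+\int_0^1\mathcal H_u[t]w(t)\,dt\ \ge\ 0,
\end{aligned} \tag{3.4}$$

*where the derivatives of $\mathcal H$ are evaluated at $(t,\bar x(t),\bar u(t),p(t))$.*

**Remark 3.2.** The integral in (3.2) is taken in the weak-star sense, that is, after pairing with an element of $X$. It equals the Bochner integral whenever the latter exists. Replacing $[t,1]$ by $(t,1]$ changes $p$ at countably many points at most.

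**Remark 3.3.** In [7] it is also assumed that $U$ is closed and bounded and that $\nabla\varphi_j\ne0$ on $\partial K_j$. Thus Theorem 3.1 contains [7, Theorem 3.1]. The gradient condition remains useful in applications: if $\nabla\varphi_j(\bar x(t))=0$ for some $t\in\mathcal M_{j0}$, then a Dirac mass at $t$ gives $p=0$, and (3.3) carries no information.

The hypotheses of the theorem are in force throughout this section. Put

$$\mathcal S^2=T_{\mathcal S}^{\flat(2)}(\bar x,\bar y)\subset\mathcal C(I,X).$$

We first attach multipliers to any nonempty convex subset of $\mathcal S^2$. We then exhibit such a subset which is large enough to give (3.3) and (3.4).

### 3.1. An abstract second order condition.

List the cost and the constraints together: $\gamma_i=g_i$ for $0\le i\le k$, and $\gamma_{k+j}=\varphi_j$ for $1\le j\le q$. The set

$$\Sigma=\{(i,1):i\in I_g\cup\{0\}\}\cup\{(k+j,t):1\le j\le q,\ t\in\mathcal M_{j0}\}$$

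is a nonempty compact subset of $\mathbb R^2$. For $z\in\mathcal C(I,X)$ define

$$G_z(\ell,t)=\langle\nabla\gamma_\ell(\bar x(t)),z(t)\rangle+\tfrac12\gamma_\ell''(\bar x(t))\bar y(t)^2.$$

By (vi), $z\mapsto G_z$ is an affine map from $\mathcal C(I,X)$ into $\mathcal C(\Sigma,\mathbb R)$.

**Proposition 3.4.** *If $z\in\mathcal S^2$, then $\max_\Sigma G_z\ge0$.*

*Proof.* Choose $x_h\in\mathcal S$ with $x_h=\bar x+h\bar y+h^2z+o(h^2)$ uniformly on $I$. By optimality, for each small $h$ either $g_0(x_h(1))\ge g_0(\bar x(1))$ or $x_h$ violates a constraint. Hence there are an index $\ell$ and sequences $h_n\to0^+$ and $t_n\to t$, with $t_n=1$ if $\ell\le k$, such that one of the following holds for all $n$:

- $\ell=0$ and $\gamma_0(x_{h_n}(1))\ge\gamma_0(\bar x(1))$;
- $\ell\ge1$ and $\gamma_\ell(x_{h_n}(t_n))>0\ge\gamma_\ell(\bar x(t_n))$.

In the second case $\bar x(t)$ lies on the boundary of $\{\gamma_\ell\le0\}$, since both $x_{h_n}(t_n)$ and $\bar x(t_n)$ converge to it. Therefore

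$$\alpha_n:=\langle\nabla\gamma_\ell(\bar x(t_n)),\bar y(t_n)\rangle\le0\qquad\text{for large }n.$$

Indeed, for $\ell\le k$ this is (2.3). For $\ell=k+j$ it follows from (3.1), because $t_n\in\mathcal M_{j\delta}$ for large $n$.

Taylor's formula gives

$$0\le\gamma_\ell(x_{h_n}(t_n))-\gamma_\ell(\bar x(t_n))=h_n\alpha_n+h_n^2\big(G_z(\ell,t)+o(1)\big).$$

For $\ell\le k$ the base point is fixed, so twice differentiability justifies this expansion. For $\ell>k$ we use that the base points converge and that $\gamma_\ell''$ is continuous.

Since $\alpha_n\le0$, we obtain $G_z(\ell,t)\ge0$ and $\alpha_n\to0$. If $1\le\ell\le k$, the last relation shows that $\ell\in I_g$. If $\ell=k+j$, we already know that $t\in\mathcal M_{j0}$. Thus $(\ell,t)\in\Sigma$ in every case. □

**Lemma 3.5.** *For every nonempty convex set $\mathcal Z\subset\mathcal S^2$ there is a nonzero finite positive Borel measure $\nu$ on $\Sigma$ such that*
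$$\int_\Sigma G_z\,d\nu\ge0\qquad\forall\,z\in\mathcal Z.$$

*Proof.* By Proposition 3.4, the convex set $\{G_z:z\in\mathcal Z\}$ does not meet the open convex cone $\mathcal N$ of strictly negative functions in $\mathcal C(\Sigma,\mathbb R)$. The Hahn–Banach theorem gives a nonzero continuous linear functional $\nu$ with $\sup_{\mathcal N}\nu\le\inf_{z\in\mathcal Z}\nu(G_z)$. As $\mathcal N$ is a cone, this finite supremum is $0$. So $\nu$ is a positive functional, and the Riesz theorem represents it by a positive measure. □

### 3.2. Proof of the minimum principle.

Let $\mathcal D\subset L^1(I,X)$ be the convex hull of the functions

$$\beta_w+r\big(N(\bar x,u)-f[\cdot]\big),\qquad w\in\mathcal W,\quad u\in\mathcal U,\quad r\ge0. \tag{3.5}$$

It is nonempty because $\mathcal W$ is.

**Lemma 3.6.** *If $\zeta\in\mathcal D$, then $z_\zeta\in\mathcal S^2$.*

*Proof.* Put $z=z_\zeta$ and $\xi_h=\bar x+h\bar y+h^2z$. Let $\eta$ be any function of the form (3.5), with data $w,u,r$, and let $u_h$ be given by Lemma 2.3 for $w$ and $z$. In $L^1(I,X)$ we have $N(\xi_h,u_h)\to f[\cdot]$ by that lemma, and $N(\xi_h,u)\to N(\bar x,u)$ by (ii). Hence

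$$(1-rh^2)N(\xi_h,u_h)+rh^2N(\xi_h,u)=f[\cdot]+h\pi+h^2\big(f_x[\cdot]z+\eta\big)+o(h^2).$$

Apply $\Lambda$ and add $S(\cdot)x_0$. For small $h$, the left side becomes a convex combination of two Picard iterates of $\xi_h$, and $\|\xi_h\|_\infty\le R$. By Lemma 2.2 and (2.1),

$$\operatorname{dist}\Big(\bar x+h\bar y+h^2\Lambda\big(f_x[\cdot]z+\eta\big),\ \mathcal P(\xi_h)\Big)=o(h^2).$$

Since $\mathcal P(\xi_h)$ is convex, this relation passes to finite convex combinations of such functions $\eta$. In particular it holds with $\zeta$ in place of $\eta$, and then by (2.4) it reads $\operatorname{dist}(\xi_h,\mathcal P(\xi_h))=o(h^2)$. The estimate in Lemma 2.2 gives $\operatorname{dist}(\xi_h,\mathcal S)=o(h^2)$. □

*Proof of Theorem 3.1.* The set $\mathcal Z=\{z_\zeta:\zeta\in\mathcal D\}$ is nonempty and convex, and it lies in $\mathcal S^2$ by Lemma 3.6. Take $\nu$ from Lemma 3.5 and set

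$$\lambda_i=\nu(\{(i,1)\}),\qquad\psi_j(E)=\nu\big(\{k+j\}\times(E\cap\mathcal M_{j0})\big).$$

These multipliers are nonnegative and not all zero. Rescaling $\nu$, we may assume that $\lambda_0\in\{0,1\}$. Define $p$ by (3.2), and let $\Omega$ be the sum of the two terms in the first line of (3.4).

For $\zeta\in L^1(I,X)$, which we may take to be Borel, (2.4) and Fubini's theorem give

$$\begin{aligned}
\int_\Sigma G_{z_\zeta}\,d\nu&=\Omega+\int_\Sigma\int_0^t\langle\nabla\gamma_\ell(\bar x(t)),\mathcal T(t,s)\zeta(s)\rangle\,ds\,d\nu(\ell,t)\\
&=\Omega+\int_0^1\langle p(s),\zeta(s)\rangle\,ds.
\end{aligned}$$

The inner integrand is Borel and bounded by a constant times $\|\zeta(s)\|$. This justifies the interchange and shows that $\langle p,\zeta\rangle$ is integrable. Choosing $\zeta$ as in (3.5), we obtain

$$\Omega+\int_0^1\langle p(s),\beta_w(s)\rangle\,ds+r\int_0^1\langle p(s),f(s,\bar x(s),u(s))-f[s]\rangle\,ds\ \ge\ 0$$

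for all $w\in\mathcal W$, $u\in\mathcal U$ and $r\ge0$.

For $r=0$ this is (3.4). Letting $r\to\infty$ shows that the last integral is nonnegative for every control $u$. Apply this to the control which equals $e_m$ on the measurable set

$$E_m=\{s\in I:\langle p(s),f(s,\bar x(s),e_m)-f[s]\rangle<0\}$$

and equals $\bar u$ elsewhere. We find that each $E_m$ has measure zero. As $(e_m)$ is dense in $U$ and $f$ is continuous in $u$, (3.3) follows. □

## Appendix

*Proof of Lemma 2.2.* For any control $u$,

$$x^u-\xi=\Lambda\big(N(x^u,u)-N(\xi,u)\big)+\Phi(\xi,u)-\xi.$$

By (ii) and Gronwall's lemma,

$$\|x^u-\xi\|_\infty\le e^{M_S\|\kappa_R\|_1}\|\Phi(\xi,u)-\xi\|_\infty.$$

Taking the infimum over $u$ proves the estimate.

Since $\mathcal P(\xi)$ is closed, it is convex as soon as it contains the midpoint of any two Picard iterates $\Phi(\xi,u')$ and $\Phi(\xi,u'')$. Let $\sigma_n(s)=(-1)^{\lfloor2ns\rfloor}$, and let $u_n$ equal $u'$ where $\sigma_n=1$ and $u''$ elsewhere. With $\zeta=\frac12\big(N(\xi,u')-N(\xi,u'')\big)$ we have

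$$\Phi(\xi,u_n)=\tfrac12\big(\Phi(\xi,u')+\Phi(\xi,u'')\big)+\Lambda(\sigma_n\zeta).$$

It remains to show that $\Lambda(\sigma_n\zeta)\to0$ for each $\zeta\in L^1(I,X)$. The operators $\zeta\mapsto\Lambda(\sigma_n\zeta)$ have norm at most $M_S$, so by density we may assume that $\zeta$ is continuous. Then $(t,s)\mapsto S(t-s)\zeta(s)$ is uniformly continuous on $\{0\le s\le t\le1\}$, with some modulus $\omega$. Split $[0,t]$ into intervals $[m/n,(m+1)/n]$, on each of which $\sigma_n$ has mean zero, and a remainder of length less than $1/n$. This gives

$$\|\Lambda(\sigma_n\zeta)\|_\infty\le\omega(1/n)+M_S\|\zeta\|_\infty/n\ \longrightarrow\ 0.\qquad\square$$

*Proof of Lemma 2.3.* We take $h\le h_0$ so small that $h\|\bar v\|_\infty\le\rho_R$ and $h\|\bar y\|_\infty+h^2\|z\|_\infty\le1$. Put $C=(\|\bar y\|_\infty+\|\bar v\|_\infty)^2$. Integrating the derivative of $f$ along a segment and using (v), we get

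$$\big\|f\big(t,\bar x(t)+h\bar y(t),\bar u(t)+h\bar v(t)\big)-f[t]-h\pi(t)\big\|\le C\phi_R(t)h^2. \tag{A.1}$$

After division by $h^2$, the measurable function inside the norm converges a.e. to $\frac12f''[t](\bar y(t),\bar v(t))^2$. This limit is therefore integrable, and so are $\beta_w$ and $b:=f_x[\cdot]z+\beta_w$. Set

$$a_h=f[\cdot]+h\pi+h^2b,\qquad d_h(t)=\inf_{u\in U}\|f(t,\xi_h(t),u)-a_h(t)\|.$$

The infimum may be taken over the sequence $(e_m)$, so $d_h$ is measurable.

For a.e. $t$, the definition of $\mathcal W$ provides points of $U$ of the form $\bar u(t)+h\bar v(t)+h^2w(t)+o(h^2)$. Inserting them into Taylor's formula for $f(t,\cdot,\cdot)$ at $(\bar x(t),\bar u(t))$ gives $d_h(t)=o(h^2)$.

On the other hand, (ii), (iv) and (A.1) give, for every $u\in U$,

$$\|f(t,\xi_h(t),u)-a_h(t)\|\le h^2\kappa_R(t)\|z\|_\infty+L_R\|u-\bar u(t)-h\bar v(t)\|+C\phi_R(t)h^2+h^2\|b(t)\|.$$

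Taking the infimum over $u$ and using (2.2), we obtain

$$h^{-2}d_h(t)\le\kappa_R(t)\|z\|_\infty+L_Rc(t)+C\phi_R(t)+\|b(t)\|.$$

By dominated convergence, $\|d_h\|_1=o(h^2)$.

Finally, let $u_h(t)$ be the first term $e_m$ of the dense sequence for which

$$\|f(t,\xi_h(t),e_m)-a_h(t)\|<d_h(t)+h^3.$$

Then $u_h$ is a control, and $\|N(\xi_h,u_h)-a_h\|_1\le\|d_h\|_1+h^3=o(h^2)$. □
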